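# The Number of Parameters in Noncrossing Spline Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Uryasev model a conditional quantile function by a nonnegative combination of products of I-splines and B-splines, and prove that such models are dense. This paper determines how many terms are needed for uniform error $\varepsilon$ when the target has $K$ factors and Hölder smoothness $s\ge1$. The number is of order $\varepsilon^{-\gamma}$. For the best tensor grid, $\gamma=\frac1{\min(s,3)}+\frac K{\min(s,2)}$. For the best fixed set of terms, $\gamma=\max\{\frac{K+1}{\min(s,3)},\frac K2\}$. For terms adapted to the target, $\gamma=\max\{\frac{K+1}s,\frac K3,\frac{K-1}2\}$. Upper and lower bounds match up to constants, or up to logarithms when a maximum is tied. The best fixed set is an explicit sparse grid, which can be fitted by the same linear program as the original model.

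## 1 INTRODUCTION

This paper concerns the size of a model for the conditional quantile function $G(p,\mathbf x)$ of a response given factors $\mathbf x\in[0,1]^K$. A valid model must be nondecreasing in the confidence level $p$. Peng and Uryasev (2025) ensure this by multiplying I-splines in $p$ with B-splines in $\mathbf x$ and requiring nonnegative coefficients. Their Theorem 5.1 states that, as the tensor grid is refined, these models become dense among continuous functions that are nondecreasing in $p$. It gives no rate.

We replace density by matching bounds on the number of terms.

- We find the exact order for tensor grids, for every $s\ge1$ and every $K$ (Section 4). The sign constraint changes this order precisely when $s>2$.
- We find the optimal exponent among all fixed sets of spline terms. It is attained by a sparse grid (Section 5.3) and is smaller than the tensor-grid exponent for every $s>2$.
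- We find the optimal exponent when the terms may depend on the target. The unconstrained exponent then persists up to $s=6$, $9/2$ and $4$ for one, two and three factors.
- We show that no fixed product basis with unimodal factors has a better exponent than the sparse grid (Theorem 4.2).

We do not assume that $\partial_pG$ is bounded away from zero. As in the density theorem, the targets may lie on the boundary of the noncrossing cone.

## 2 LITERATURE REVIEW

*Noncrossing mixtures.* The density theorem of Peng and Uryasev (2025) builds on Papp (2011) and uses the I-splines of Ramsay (1988). Alvarez and Orestes (2026) prove an approximation result for nonnegative quantile mixtures without factors. Wang, Song and Yang (2026) give error bounds for monotone Bernstein expansions whose coefficients are neural networks.

*Nonnegative spline coefficients.* De Boor and Daniel (1974) show that nonnegative B-spline coefficients can limit the error to order $h^2$ on a mesh of size $h$. This is the origin of $\min(s,2)$ in our tensor-grid exponent. For strictly positive targets the usual order is retained (Shen and Ghosal, 2016).

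*Shape-preserving approximation.* Univariate monotone splines attain the usual order (DeVore, 1977). Constrained widths are studied by Konovalov and Leviatan (2003) and DeVore et al. (2026). In these works the approximant is any admissible member of a linear space. Our approximants lie in a cone with a limited number of generators, which is a stronger restriction.

*Sparse grids and adaptive partitions.* Sparse grids (Smolyak, 1963; Bungartz and Griebel, 2004; Guillet, 2025) normally exploit bounded mixed derivatives. Here they compensate for a sign constraint. Adaptive dyadic partitions go back to Birman and Solomjak (1967). Sums of free-knot tensor-product splines are used by Magueresse and Badia (2025).

*Smooth nonnegative functions.* Lemma B.1 is a form of the inequality of Glaeser (1963). Subdividing according to the local size of a nonnegative function is an idea used by Fefferman and Phong (1978). Counting nearly critical cubes through local polynomial approximation follows Yomdin (1983).

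**Comparison.** To our knowledge, the exponents for fixed and adaptive terms have not been determined before. The main new step is a partition of the $(p,\mathbf x)$-domain on which the corrections needed for nonnegativity do not accumulate along $p$.

## 3 MODEL DESCRIPTION

This section defines the model and three measures of its size.

- $K$ = number of scalar factors, $K\ge1$
- $\|f\|_r$ = largest of the sup norms of the derivatives of $f$ of order at most $m=\lceil r\rceil-1$ and the $(r-m)$-Hölder constants of those of order $m$
- $\mathcal G^s$ = set of functions on $[0,1]^{K+1}$ that are nondecreasing in $p$ and satisfy $\|G\|_s\le1$, where $s\ge1$
- $d$ = spline degree, a fixed integer with $d\ge\max\{1,s-1\}$
- $c,C$ = positive constants that depend only on $K,s,d$ and may change from line to line

### 3.1 Terms

For knots $t_0\le\dots\le t_d$, let $I(\cdot\mid t_0,\dots,t_d)$ be the distribution function of $\sum_i w_it_i$, where $w$ is uniform on the standard simplex. This is the I-spline of degree $d$. The B-spline of degree $d$ is
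$$B(\cdot\mid t_0,\dots,t_{d+1})=I(\cdot\mid t_0,\dots,t_d)-I(\cdot\mid t_1,\dots,t_{d+1}).\tag{1}$$
It is a positive multiple of the density of $\sum_{i=0}^{d+1}w_it_i$ (Curry and Schoenberg, 1966).

A *term* is a product $Q(p)B_1(x_1)\cdots B_K(x_K)$, where each $B_k$ is a B-spline and $Q$ is an I-spline or a constant $\pm1$. The knots of each spline are distinct and otherwise arbitrary. A model with $N$ terms is
$$\widetilde G(p,\mathbf x)=\sum_{j=1}^N a_j\,Q_j(p)\prod_{k=1}^KB_{jk}(x_k),\qquad a_j\ge0.\tag{2}$$
Every such model is noncrossing. The terms with $Q=\pm1$ describe the conditional location.

### 3.2 Model Size

All errors are measured in the sup norm on $[0,1]^{K+1}$.

- $N_{\rm free}(\varepsilon)$ = least $N$ such that every $G\in\mathcal G^s$ is within $\varepsilon$ of a model (2), whose terms may depend on $G$
- $N_{\rm fix}(\varepsilon)$ = least such $N$ when one set of terms must serve all $G\in\mathcal G^s$
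- $N_{\rm grid}(\varepsilon)$ = least such $N$ when that set consists of all products formed from one knot sequence per variable

The last case is the setting of the density theorem. Clearly $N_{\rm free}\le N_{\rm fix}\le N_{\rm grid}$.

### 3.3 Examples

The following targets give all the lower bounds for spline models. They belong to $\mathcal G^s$ when the constants $c_0,c_0'$ are small. In the first two, $a\in[1/4,1/2]$.

**Example 1.** $G=c_0(p+x_1+\dots+x_K-a)^3$. The conditional density is unbounded at a confidence level that moves with the factors.

**Example 2.** $G=c_0\,p\,(x_1+\dots+x_K-a)^2$. This is a scale model whose scale vanishes on a hyperplane.

**Example 3.** $G=c_0\big(p+c_0'h^s\prod_{k=0}^K\cos(\pi(d+3)x_k/h)\big)$, where $x_0=p$ and $1/h$ is an integer.

## 4 APPROXIMATION THEOREM

Put
$$\gamma_{\rm grid}=\frac1{\min(s,3)}+\frac K{\min(s,2)},$$
$$\gamma_{\rm fix}=\max\Big\{\frac{K+1}{\min(s,3)},\ \frac K2\Big\},\qquad \gamma_{\rm free}=\max\Big\{\frac{K+1}s,\ \frac K3,\ \frac{K-1}2\Big\}.$$
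We speak of a *tie* when a maximum is attained by more than one of its entries.

**Theorem 4.1.** *Let $K\ge1$, $s\ge1$ and $\bullet\in\{\mathrm{grid},\mathrm{fix},\mathrm{free}\}$. For all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-\gamma_\bullet}\le N_\bullet(\varepsilon)\le C\,\varepsilon^{-\gamma_\bullet}\log^{\beta}(1/\varepsilon).$$
*Here $\beta=0$ for grids and whenever there is no tie. In a tie, $\beta=1$ for fixed terms and $\beta=\gamma_{\rm free}+2$ for free terms.*

Appendix A proves the lower bounds and Appendix B the upper bounds.

With coefficients of arbitrary sign, all three exponents would be $(K+1)/s$. The upper bound is classical, and the lower bound in Appendix A.1 does not use signs. Table 1 therefore shows when the constraint raises the exponent, and by how much.

**Table 1: Smoothness thresholds, and exponents for $s\ge6$**

| Terms | Largest $s$ with $\gamma=(K+1)/s$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
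|---|---|---|---|---|---|
| grid | $2$ | $5/6$ | $4/3$ | $11/6$ | $7/3$ |
| fixed | $\min\{3,\,2+2/K\}$ | $2/3$ | $1$ | $3/2$ | $2$ |
| free | $3+3/K$ if $K\le3$; $\ 2+4/(K-1)$ if $K\ge3$ | $1/3$ | $2/3$ | $1$ | $3/2$ |

A model with fixed terms is linear in its coefficients and has only sign constraints. It can thus be fitted by the linear program of Peng and Uryasev. Since the pinball loss is 1-Lipschitz, a uniform error $\varepsilon$ changes the continuous ranked probability score of any observation by at most $2\varepsilon$.

The next result shows that $\gamma_{\rm fix}$ cannot be lowered by using splines of growing degree, Bernstein polynomials, Gaussian product kernels or sigmoids. Its proof is in Appendix C. Monotone functions count as unimodal.

**Theorem 4.2.** *Consider $N$ fixed products $Q(p)\prod_kB_k(x_k)$. Suppose each $Q$ is absolutely continuous with a nonnegative unimodal derivative, and each $B_k$ is bounded, nonnegative and unimodal. If their nonnegative combinations approximate every $G\in\mathcal G^s$ within a sufficiently small $\varepsilon$, then*
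$$N\ge c\,\varepsilon^{-\gamma_{\rm fix}}\big/\log^{K+1}(1/\varepsilon).$$

## 5 CONSTRUCTION BY RECURSIVE PARTITIONING

This section describes the partition behind the upper bounds.

An unconstrained approximation on a mesh of size $h$ has error of order $h^s$, but its coefficients may be negative. Repairing them separately on each of the $1/h$ intervals in $p$ causes errors that add up. We instead group the intervals so that every group needing a repair lies next to one on which $G$ grows enough to absorb it.

### 5.1 Regular and Rich Pairs

Let $h$ be a negative power of $2$ and set $\varepsilon=h^s$. The construction will have error $C\varepsilon$.

- *leaf* = dyadic subinterval of $[0,1]$ of length $h$
- $\varphi(y)=\sin^2(\pi y/2)$, applied coordinatewise
- *box of width $\delta$* = image under $\varphi$ of a dyadic cube of side $\delta$ in $[0,1]^K$; it has $2^K$ children of width $\delta/2$
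- $F_U(\mathbf x)=G(b,\mathbf x)-G(a,\mathbf x)\ge0$ for $U=[a,b]$
- $\operatorname{osc}_Rf=\max_Rf-\min_Rf$

The purpose of $\varphi$ is that $F_U\circ\varphi$ is defined and nonnegative on all of $\mathbb R^K$.

Let $\kappa\ge1$ be a constant such that the Bernstein coefficients of a polynomial of coordinate degree $d$ on a box are bounded in absolute value by $\kappa$ times its sup norm there. Put $\theta=1/(2\kappa)$ and
$$e(U,R)=\operatorname{osc}_RF_U-\theta\min_RF_U.$$
An interval $U$ is *regular* for a box $R$ if $e(V,R)\le C_0\varepsilon$ for every subinterval $V\subset U$. It is *rich* for $R$ if $\min_RF_U\ge4C_1\varepsilon$. The constants $C_0\le C_1$ are fixed in Appendix B.

### 5.2 Partitioning Algorithm

**Algorithm 1.** Start with the tasks $([0,1],R)$, where $R$ runs over the boxes of width $h$. Process each task $(U,R)$ as follows.

1. Cut $U$ into blocks. Call a union of consecutive blocks *admissible* if it is regular and rich for $R$.
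2. Select a maximal nonoverlapping family of inclusion-minimal admissible intervals $V$. Output each $(V,R)$ as a *cell*.
3. The closures of the components of the rest of $U$ are the *gaps*. Output $(V,R)$ as a cell for each gap $V$ that is regular for $R$.
4. For each other gap $V$, create the tasks $(V,R')$ for all children $R'$ of $R$.

By maximality, a gap contains no admissible interval.

For free terms, the blocks are always the leaves (*Rule 1*).

### 5.3 The Sparse Grid

For fixed terms, the essential range is $2<s\le3$. Let $\ell(\delta)$ be the largest power of $2$ not exceeding $(\varepsilon/\delta^2)^{1/(s-2)}$, so that $\ell(h)=h$. At width $h$ the blocks are the leaves. At width $\delta<h$ they have lengths in $[2\ell(\delta),4\ell(\delta))$ (*Rule 2*).

The resulting models use a list of terms that does not depend on $G$. The list has a bounded number of terms for each pair $(T,R)$ such that
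$$R\text{ has width }\delta\in[\varepsilon^{1/2},h],\qquad T\text{ is a dyadic interval of length }\ell(\delta).\tag{3}$$
Each term is an integrated Bernstein polynomial on $T$ times a Bernstein polynomial on $R$. The location terms are Bernstein polynomials on boxes of width $h$. Thus fine resolution in the factors is paired with coarse resolution in $p$. Repeated knots are separated slightly at the end.

## 6 CONCLUSION

The number of terms in a noncrossing spline model has three exponents, according to whether the terms form a grid, are fixed, or depend on the target. They agree with the unconstrained exponent for $s\le2$. For $s>2$ a sparse grid improves on every tensor grid without changing the form of the estimation problem. The exact power of the logarithm in a tie remains open. The adaptive construction uses the target, and selecting its terms from data is not addressed here.

# Supplementary Materials

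## A Proof of Theorem 4.1: Lower Bounds

### A.1 The Smoothness Bound

Take Example 3 and an open cube of the uniform grid of side $h$. On each side $(ih,(i+1)h)$ of the cube, form the difference of order $d+1$ at the points $(i+j/(d+3))h$, $j=1,\dots,d+2$. Let $\Delta$ be the tensor product of these differences. Its norm is $2^{(d+1)(K+1)}$.

The cosines alternate between $\pm1$ at these points, so $|\Delta G|=c_0c_0'h^s\|\Delta\|$. On the other hand, $\Delta$ annihilates a term unless each of its factors has a knot in the corresponding side. A given term has this property for at most $(d+2)^{K+1}$ cubes.

If $\varepsilon<c_0c_0'h^s$, every cube needs such a term. Hence
$$N_{\rm fix}\ge N_{\rm free}\ge c\,\varepsilon^{-(K+1)/s}.$$
A grid needs at least $c\,\varepsilon^{-1/s}$ splines in each variable.

### A.2 Counting Corners

Let $n\le K+1$ and $a\in[1/4,1/2]$, and put $\xi(z)=z_1+\dots+z_n-a$ on $[0,1]^n$. The support in this cube of a product of B-splines is a product of intervals. Its *corners* are the two vertices at which all coordinates are smallest or all are largest.

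**Lemma A.1.** *Let $u=\sum_ju_j$ be a finite sum of positive multiples of products of B-splines of degrees at most $d$. Let $A\ge1$. Suppose that on every segment $J\subset[0,1]^n$ of length $\delta$ parallel to the first axis,*
$$A^{-1}\int_J\xi^2-A\delta^3\le\int_Ju\le A\int_J\xi^2+A\delta^3.\tag{A.1}$$
*If $\delta$ is small, at least $c\,\delta^{1-n}$ of the $u_j$ have a corner in $\{|\xi|\le C\delta\}$. The constants may depend on $A$.*

*Proof.* For an integer $M\ge1$ let $\Sigma_M=\{z\in[0,1]^n:|\xi|\le M\delta\}$. The constants below do not depend on $M$.

On each line parallel to the first axis, the part in $\Sigma_M$ is covered by $2M$ segments as in (A.1). The integral of $u$ over that part is therefore at most $CM^3\delta^3$. If $M\delta\le1/8$ and $z_2+\dots+z_n\le1/8$, the part is tiled by $2M$ such segments, and the integral is at least $(2M^3/(3A)-2MA)\delta^3$. Thus, for large $M$ and $\delta\le1/(8M)$,
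$$\int_{\Sigma_1}u\le C\delta^3,\qquad \int_{\Sigma_M}u\ge cM^3\delta^3.\tag{A.2}$$

Discard the $u_j$ that vanish almost everywhere on the cube. By Section 3.1, each remaining measure $u_j\,dz$ is a multiple of a linear image of the uniform measure on a convex body. The body is a product of simplices intersected with the preimage of the cube, and has dimension at most $k=n(d+1)$.

Let $v_j$ be the density of the image of $u_j\,dz$ under $\xi$. By Brunn's theorem, the $(D-1)$-th root of the volume of the parallel sections of a $D$-dimensional convex body is concave on its support (Gardner, 2002). Hence $v_j^{1/k}$ is concave on its support. If $D=1$, then $v_j$ is constant there. The endpoints of the support are the values of $\xi$ at the corners.

Suppose $u_j$ has no corner in $\Sigma_{2M}$. Then $v_j$ vanishes on $[-2M\delta,2M\delta]$, or $v_j^{1/k}$ is concave on all of this interval. A nonnegative concave function varies by a factor of at most $3$ on the middle half of an interval. So $\int_{\Sigma_M}u_j\le3^kM\int_{\Sigma_1}u_j$. By (A.2), these $u_j$ together contribute at most $CM\delta^3$ to $\int_{\Sigma_M}u$.

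Suppose $u_j$ has a corner in $\Sigma_{2M}$. Then the part of its support in $\Sigma_M$ lies within $\ell^1$-distance $3M\delta$ of that corner. By the bound on lines, it contributes at most $(3M\delta)^{n-1}CM^3\delta^3$.

Fix $M$ so large that the first group accounts for at most half of the lower bound in (A.2). The second group then has at least $c\,\delta^{1-n}$ members. ∎

### A.3 The Saturation Bounds

Let $\widetilde G$ be a model within $\varepsilon$ of Example 1 or Example 2. Then (A.1) holds with $A=1$ for
$$\begin{aligned}
&\text{Example 1:}&&n=K+1,&&u=\partial_p\widetilde G/(3c_0),&&\delta^3=2\varepsilon/(3c_0),\\
&\text{Example 2:}&&n=K,&&u=\big(\widetilde G(1,\cdot)-\widetilde G(0,\cdot)\big)/c_0,&&\delta^2=2\varepsilon/c_0.
\end{aligned}\tag{A.3}$$
Lemma A.1 gives $N_{\rm free}\ge c\,\varepsilon^{-K/3}$ and $N_{\rm free}\ge c\,\varepsilon^{-(K-1)/2}$.

For fixed terms the corners do not depend on $a$. There are at least $c/\delta$ values of $a$ for which the slabs $\{|\xi|\le C\delta\}$ are disjoint. So there are at least $c\,\delta^{-n}$ corners. This gives $N_{\rm fix}\ge c\,\varepsilon^{-(K+1)/3}$ and $N_{\rm fix}\ge c\,\varepsilon^{-K/2}$.

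For a grid, restrict Example 1 to the $p$-axis and Example 2 to the $x_k$-axis. The same argument with $n=1$ requires $c\,\varepsilon^{-1/3}$ I-splines, and $c\,\varepsilon^{-1/2}$ B-splines in each $x_k$. Combining this with Appendix A.1 and multiplying over the variables gives $N_{\rm grid}\ge c\,\varepsilon^{-\gamma_{\rm grid}}$. ∎

## B Proof of Theorem 4.1: Upper Bounds

We use the notation of Section 5. It suffices to reach error $C\varepsilon$ for $\varepsilon=h^s$. Repeated knots are allowed until Appendix B.6.

### B.1 Two Lemmas on Nonnegative Functions

Put $\Lambda=1+4/\theta$. For a cube $S$, let $S^*$ be its concentric dilate by the factor $\Lambda$.

**Lemma B.1.** *If $f\ge0$ on $S^*$ and $f$ is within $\eta$ of an affine function there, then $\operatorname{osc}_Sf\le\frac\theta2\min_Sf+3\eta$.*

*Proof.* Let the affine function range over $[b-w,b+w]$ on $S$. Nonnegativity on $S^*$ gives $b-\Lambda w\ge-\eta$. Hence $\min_Sf\ge(\Lambda-1)w-2\eta$. Insert the resulting bound on $w$ in $\operatorname{osc}_Sf\le2w+2\eta$. ∎

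**Lemma B.2.** *Let $r>2$. Let $f\ge0$ on a product of intervals $\Omega\subset[-\Lambda,\Lambda]^n$, with $\|f\|_r\le H$. For $\lambda>0$, consider the dyadic cubes $S\subset[0,1]^n$ of side $\delta$ such that $S^*\subset\Omega$ and $\operatorname{osc}_Sf>\theta\min_Sf+\lambda$. Their number is at most*
$$C\,\delta^{-n}(H\delta^r/\lambda)^{1/(r-2)},$$
*where $C$ depends only on $n,r,\theta$.*

*Proof.* Normalize $H=1$. The claim is trivial if $\lambda\le C'\delta^r$, where $C'$ is a large constant. By Lemma B.1 there is no such cube if $\lambda\ge C\delta^2$. So assume $C'\delta^r<\lambda<C\delta^2$.

Let $S$ be one of the cubes and put $w=\operatorname{osc}_Sf>\lambda$. Then $\max_Sf\le(1+1/\theta)w$. Let $P$ be the Taylor polynomial of $f$ of degree $\lceil r\rceil-1$ at the center of $S$. On $S^*$,
$$\delta^{|\alpha|}|\partial^\alpha(f-P)|\le C\delta^r\le Cw/C',\qquad|\alpha|\le2.$$
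Thus $|P|\le Cw$ on $S$. Equivalence of norms on polynomials gives $|\nabla f|\le Cw/\delta$ on $S^*$.

Since $\theta\min_Sf<w$, Lemma B.1 shows that $f$ has distance at least $w/6$ from the affine functions on $S^*$. Hence some $|\partial_i\partial_kf|$ reaches $cw/\delta^2$ on $S^*$. Apply Markov's inequality to $\partial_i\partial_kP$. If $C'$ is large, it gives $|\partial_i\partial_kf|\ge c'w/\delta^2$ on a subset of $S^*$ of measure at least $c\,\delta^n$. With $\mu=c'\lambda/\delta^2\le C$, this subset lies in
$$E_{ik}=\big\{z\in\Omega:\ |\partial_i\partial_kf|\ge\mu,\ \ |\partial_kf|\le C\delta\,|\partial_i\partial_kf|\big\}.$$

To bound $|E_{ik}|$, restrict $u=\partial_kf$ to a line parallel to the $i$-th axis. Cut the line into $O(\mu^{-1/(r-2)})$ segments, on each of which $u'$ is within $\mu/3$ of a polynomial $Y$ of bounded degree. In each segment, the set $\{|Y|\ge2\mu/3\}$ contains $\{|u'|\ge\mu\}$ and consists of $O(1)$ closed intervals.

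On such an interval $u'/Y\in[1/2,3/2]$, so $u$ is monotone. If $t_0$ minimizes $|u|$ there, then
$$|u(t)|\ge|u(t)-u(t_0)|\ge\tfrac12\Big|\int_{t_0}^t|Y|\Big|\ge c\,|t-t_0|\,|u'(t)|,$$
again by equivalence of norms on polynomials. So the points of $E_{ik}$ in this interval lie within $C\delta$ of $t_0$.

It follows that $|E_{ik}|\le C\delta\mu^{-1/(r-2)}$. The cubes $S^*$ have bounded overlap, so their number is at most $C\delta^{1-n}(\delta^2/\lambda)^{1/(r-2)}$. This is the stated bound. ∎

### B.2 Counting Irregular Intervals

Apply Lemma B.1 to $F_U\circ\varphi$, and let $R$ have width $\delta$.

If $s\le2$, we get $e(U,R)\le C\delta^s$. We then take $C_0$ so large that every interval is regular for every box of width $h$.

If $s>2$, put $\sigma=\min\{1,s-2\}$. The first and second derivatives of $G$ in $\mathbf x$ are $\sigma$-Hölder in $p$. So the Hessian of $F_U\circ\varphi$ is $O(|U|^\sigma)$, and for some $C_*\ge1$,
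$$e(U,R)\le C_*|U|^\sigma\delta^2.\tag{B.1}$$

For a box $R$ of width at most $h$, let $n(R)$ be the largest number of nonoverlapping intervals that are unions of leaves and are irregular for $R$.

**Lemma B.3.** *Let $s>2$ and $\gamma=\gamma_{\rm free}$. If $C_0$ is large enough, then:*

*(i) if $U$ is irregular for a box of width $\delta$, then $|U|^\sigma\delta^2\ge16\varepsilon$;*

*(ii) $\sum_Rn(R)\le C\varepsilon^{-\gamma}$, with an extra factor $\log^{\gamma+2}(1/\varepsilon)$ in a tie.*

*Proof.* Part (i) follows from (B.1) when $C_0\ge16C_*$. We prove (ii) in three steps.

*Step 1: one pair of scales.* Let $T$ be a dyadic interval of length $\tau$, let $R$ have width $\delta\le\tau$, and let $0<\lambda<1$. Call $(T,R)$ *$\lambda$-rough* in either of two cases:

- $\tau>\delta$ and $e(T,R)>C_*\lambda$;
- $\tau=\delta$ and $e(V,R)>C_*\lambda$ for some interval $V\subset T$.

Let $Z(\tau,\delta,\lambda)$ be the number of such pairs. By (B.1), it vanishes unless $\tau^\sigma\delta^2\ge\lambda$. In that range,
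$$Z\le\tau^{-1}\delta^{-K},\tag{B.2}$$
$$Z\le C\tau^{-1}\delta^{-K}(\delta^s/\lambda)^{1/(s-2)}\qquad\text{if }\tau>\delta,\tag{B.3}$$
$$Z\le C\tau^{-1}\delta^{-K}(\tau\delta^{s-1}/\lambda)^{1/(s-3)}\qquad\text{if }s>3.\tag{B.4}$$

Bound (B.2) counts all pairs. Bound (B.3) is Lemma B.2 for $F_T\circ\varphi$ with $r=s$ and $H=C$.

For (B.4), put $g=\partial_pG\ge0$. Since $F_T=\int_Tg\,dp$, we have $\|F_T\circ\varphi\|_{s-1}\le C\tau$. Lemma B.2 then gives (B.4) for $\tau>\delta$.

If $\tau=\delta$, roughness implies
$$\operatorname{osc}_{T\times R}g>\theta\min_{T\times R}g+\lambda/\delta.$$
Apply Lemma B.2 to $g(p,\varphi(\mathbf y))$ in $K+1$ variables, with $r=s-1$. This counts all rough pairs except the $O(\delta^{-K})$ whose dilates leave $0\le p\le1$. These are also within the bound (B.4), because $\delta^3\ge\lambda$.

*Step 2: the dominant scales.* In the coordinates $(\log\tau,\log\delta)$, the region $\{\delta\le\tau\le1,\ \tau^\sigma\delta^2\ge\lambda\}$ is a union of triangles with the following vertices.

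| Vertex | $X_0$ | $X_1$ | $X_2$ | $X_3$ | $X_4$ (if $s>3$) |
|---|---|---|---|---|---|
| $(\tau,\delta)$ | $(1,1)$ | $(\lambda^{1/s},\lambda^{1/s})$ | $(1,\lambda^{1/s})$ | $(1,\lambda^{1/2})$ | $(\lambda^{1/3},\lambda^{1/3})$ |
| Bound | $1$ | $\lambda^{-(K+1)/s}$ | $\lambda^{-K/s}$ | $\lambda^{-(K-1)/2}$ | $\lambda^{-K/3}$ |

Use (B.2) on $X_0X_1X_2$, (B.3) on the rest of $X_1X_2X_3$, and (B.4) on $X_1X_3X_4$. The last triangle occurs only for $s>3$. Each bound is a monomial in $\tau$ and $\delta$ and takes the tabulated values at the vertices, up to its constant. Hence $Z\le C\lambda^{-\gamma}$.

Suppose there is no tie. Then one vertex $(\tau_*,\delta_*)$ has exponent $\gamma$, and the others have exponent at most $\gamma-\chi$ for some $\chi\in(0,\gamma]$. Here $\tau_*=\lambda^v$ with $v\in\{1/s,0,1/3\}$. Put $\omega(y)=\min\{y,1/y\}$.

Consider a point whose barycentric weights on the nondominant vertices sum to $t$. There $Z\le C\lambda^{-\gamma+\chi t}$. Corresponding coordinates of any two vertices differ by a factor of at most $\lambda^{-1/2}$, so $\omega(\tau/\tau_*)\,\omega(\delta/\delta_*)\ge\lambda^t$. Summing over dyadic $\delta$ gives
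$$\sum_\delta Z(\tau,\delta,\lambda)\le C\lambda^{-\gamma}\,\omega(\tau/\lambda^v)^\chi.\tag{B.5}$$

*Step 3: arbitrary intervals.* By (i), only widths $\delta\ge\varepsilon^{1/2}$ matter. For dyadic $\tau\in[\varepsilon^{1/2},1]$ define
$$\lambda_\tau=\varepsilon\,\omega(\tau/\varepsilon^v)^{\chi/(4\gamma)}\quad\text{without a tie},\qquad\lambda_\tau=\varepsilon/\log(1/\varepsilon)\quad\text{in a tie}.$$
In both cases $\sum_\tau\lambda_\tau\le C\varepsilon$. Take $C_0$ so large that $4C_*\sum_\tau\lambda_\tau\le C_0\varepsilon$.

Let $R$ have width $\delta\le h$. Any interval splits into at most two dyadic intervals of each length $\tau>\delta$, and at most four pieces contained in dyadic intervals of length $\delta$. The function $e(\cdot,R)$ is subadditive under such splitting. So a union of leaves that is irregular for $R$ contains some $T$ for which $(T,R)$ is $\lambda_{|T|}$-rough. Therefore
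$$\sum_Rn(R)\le\sum_{\tau,\delta}Z(\tau,\delta,\lambda_\tau).$$

In a tie there are $O(\log^2(1/\varepsilon))$ summands, each at most $C\varepsilon^{-\gamma}\log^\gamma(1/\varepsilon)$. Without a tie, $\omega(\tau/\lambda_\tau^v)\le\omega(\tau/\varepsilon^v)^{1/2}$. By (B.5), the sum is then at most
$$C\varepsilon^{-\gamma}\sum_\tau\omega(\tau/\varepsilon^v)^{\chi/4}\le C\varepsilon^{-\gamma}.\qquad∎$$

This fixes $C_0$. Part (i) also shows that Algorithm 1 terminates, and that for $s>2$ all its boxes have width at least $\varepsilon^{1/2}$.

### B.3 From Cells to a Model

On each box of width $h$, let $q(p,\cdot)$ be the tensor-product interpolant of $G(p,\cdot)$ of degree $d$ at equally spaced nodes. Interpolation is bounded in the sup norm, uniformly in the box, and reproduces polynomials of degree $\lceil s\rceil-1\le d$. Hence $|q-G|\le C\varepsilon$.

For a box $R$ of width at most $h$, write
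$$q(p,\mathbf x)=\sum_\nu c_\nu(p)\,b_\nu(\mathbf x),\qquad\mathbf x\in R.$$
The $b_\nu$ are the tensor-product Bernstein polynomials of $R$, extended by zero. They are products of B-splines with repeated knots. Each $c_\nu$ is a linear combination, with bounded coefficients, of the functions $G(\cdot,\text{node})$. So $\|c_\nu\|_s\le C$.

Let $[u,v]$ be regular for $R$, and put $\mu=\min_RF_{[u,v]}$. On $R$, the polynomial $q(v,\cdot)-q(u,\cdot)-\mu$ is bounded by $\theta\mu+(C_0+C)\varepsilon$. By the choice of $\theta$,
$$|c_\nu(v)-c_\nu(u)-\mu|\le\mu/2+C_1\varepsilon,\qquad C_1=\kappa(C_0+C).\tag{B.6}$$
This fixes $C_1$. The increment of $c_\nu$ is thus at least $-C_1\varepsilon$ on a regular interval, and at least $C_1\varepsilon$ on a regular rich interval.

**Offsets.** In a task $(U,R)$, give every endpoint of a selected interval or a gap an offset $o$. It equals $-C_1\varepsilon$ at the left endpoint of $U$ and of each gap, and $0$ at the other endpoints. No two gaps are adjacent. So every gap has offsets $(-C_1\varepsilon,0)$, which agree with those of the tasks it creates.

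For a cell $([u,v],R)$ put
$$\alpha_\nu=c_\nu(v)+o(v)-c_\nu(u)-o(u).$$
By (B.6), $\alpha_\nu\ge0$ both for selected intervals and for regular gaps.

**Profiles.** A *profile* for this cell is a continuous nondecreasing function $w_\nu$ that equals $0$ for $p\le u$, equals $\alpha_\nu$ for $p\ge v$, and satisfies
$$|w_\nu(p)-c_\nu(p)+c_\nu(u)|\le C\varepsilon,\qquad p\in[u,v].$$
Given profiles for all cells, set
$$\widetilde G(p,\mathbf x)=q(0,\mathbf x)-C_1\varepsilon+\sum_{\text{cells}}\sum_\nu w_\nu(p)\,b_\nu(\mathbf x).\tag{B.7}$$

Fix $\mathbf x$ off the boundaries of the boxes. The intervals of the cells whose boxes contain $\mathbf x$ tile $[0,1]$. By telescoping, $\widetilde G=q+o$ at each of their endpoints. Hence $|\widetilde G-G|\le C\varepsilon$ for all $p$, however many cells there are. The location part of (B.7) takes $O(h^{-K})$ terms.

Call a pair $(V,R)$ *light* if $F_V\le C\varepsilon$ on $R$. A regular pair that is not rich is light. On a light cell, both $\alpha_\nu$ and the oscillation of $c_\nu$ are $O(\varepsilon)$. So $\alpha_\nu$ times a linear ramp from $0$ to $1$ on any subinterval of $V$ is a profile. Such a ramp is a nonnegative combination of $d$ I-splines with knots at its two ends.

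Regular gaps are not rich, so they are light. By minimality, a selected interval becomes light or empty when its last block is removed.

### B.4 Free Terms

Use Rule 1.

**Terms per cell.** For a regular gap, use a ramp on a leaf. For a selected interval, let $T=[t,t+h]$ be its last leaf. On $T$, the function $c_\nu-c_\nu(t)$ is within $C\varepsilon$ of its Taylor polynomial $P$ at $t$, of degree $\lceil s\rceil-1$. By (B.6), all increments of $P$ in $T$ are at least $-C\varepsilon$. Therefore
$$P^*(p)=\max_{[t,p]}P+\varepsilon(p-t)/h\tag{B.8}$$
is increasing and within $C\varepsilon$ of $P$.

The rest of the cell is light, so $|\alpha_\nu-P^*(t+h)|\le C\varepsilon$. Hence $\alpha_\nu P^*/P^*(t+h)$, extended by constants outside $T$, is a profile.

The derivative of this profile consists of $O(1)$ nonnegative polynomial pieces of degree at most $d-1$. Cut each nonzero piece at the real parts of its roots. On each resulting interval it is a positive multiple of a product of factors $|p-p'|$ and $|p-p'|^2+b$, where $b>0$ and $|p-p'|$ is affine there. So its Bernstein coefficients of degree $d-1$ are nonnegative. The profile is therefore a nonnegative combination of $O(1)$ I-splines, and each cell costs $O(1)$ terms.

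**Number of cells.** There are at most $h^{-K-1}$ cells of width $h$. For $s\le2$ there are no others.

For $s>2$, let $(U,R')$ be a task created from a gap $U$ for the parent box $R$. Let $V_1,\dots,V_k$ be its selected intervals, in order. The convex hull $W$ of $V_{2i-1}\cup V_{2i}$ satisfies $F_W\ge8C_1\varepsilon$ on $R'$. If $W$ were regular for $R$, then
$$\min_RF_W\ge\frac{(8C_1-C_0)\varepsilon}{1+\theta}\ge4C_1\varepsilon.$$
This would make $W$ admissible for $R$, which is impossible inside a gap.

So $U$ contains $n_U=\max\{1,\lfloor k/2\rfloor\}$ nonoverlapping unions of leaves that are irregular for $R$. When $k<2$ we use $U$ itself. The task outputs at most $2k+1\le7n_U$ cells. Gaps for the same box do not overlap, so the total number of cells is at most
$$h^{-K-1}+7\cdot2^K\sum_Rn(R).$$
Lemma B.3 now gives the upper bound for $N_{\rm free}$.

### B.5 Fixed Terms and Grids

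Since $\mathcal G^s\subset C\mathcal G^3$ for $s>3$, we may assume $s\le3$. Use Rule 1 if $s\le2$ and Rule 2 otherwise.

**Cells of width $h$.** For regular gaps use a ramp on a leaf. For selected intervals we claim that the polynomial $P$ of Appendix B.4 satisfies $P'\ge-C\varepsilon/h$ on $T$.

For $s\le2$, $P$ is affine and the claim follows from (B.6). For $2<s\le3$, the function $\partial_pG(p,\cdot)\ge0$ is within $Ch^{s-1}$ of its multilinear interpolant at the vertices of $R$. That interpolant has nonnegative Bernstein coefficients, so $c_\nu'\ge-Ch^{s-1}$. The claim follows because $|P'-c_\nu'|\le Ch^{s-1}$.

We may therefore replace (B.8) by $P^*=P+C\varepsilon(p-t)/h$, with a larger $C$. Its derivative is affine and positive on $T$. The profile then uses only the $d$ I-splines with knots at the ends of $T$.

**Cells of width $\delta<h$.** These occur only for $s>2$, and here $\sigma=s-2\le1$. A task of width $\delta$ comes from a gap $U$ that is irregular at width $2\delta$. By Lemma B.3(i), $|U|\ge4\ell(\delta)$. So $U$ can be cut into blocks as Rule 2 requires.

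The same lemma shows that, at every width, each block is regular for its box. A block inside a gap is not admissible, so it is not rich and hence is light. Since $\ell(\delta)\le C\ell(2\delta)$, every block at width $\delta$ is covered by $O(1)$ such blocks from width $2\delta$. It is therefore light as well, with a constant independent of $\delta$.

Hence every cell of width $\delta<h$ is light. It contains a block, and so a dyadic interval of length $\ell(\delta)$. Use the ramp on that interval.

**Counting.** For $s\le2$ we have used a fixed list of $O(h^{-K-1})$ terms. For $2<s\le3$ all terms come from the list in Section 5.3, whose size is at most
$$C\sum_{\varepsilon^{1/2}\le\delta\le h}\delta^{-K}(\delta^2/\varepsilon)^{1/(s-2)}.$$
This is a geometric sum over dyadic $\delta$. Its end terms have orders $\varepsilon^{-(K+1)/s}$ and $\varepsilon^{-K/2}$. It is $O(\varepsilon^{-\gamma_{\rm fix}})$, with a factor $\log(1/\varepsilon)$ in a tie. This is the upper bound for $N_{\rm fix}$.

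Subdivision preserves nonnegativity of Bernstein coefficients. So the model can be rewritten, with nonnegative coefficients, on the grid formed by the leaves and the boxes of the smallest width in the list. The knots have multiplicity $d$ in $p$ and $d+1$ in each $x_k$. The smallest width is at least $\varepsilon^{1/\min(s,2)}$. The grid thus has $O(\varepsilon^{-\gamma_{\rm grid}})$ terms.

### B.6 Distinct Knots

In the knot sequences above, replace the successive copies of a knot $t$ by $t,t+\eta,t+2\eta,\dots$, and let $\eta\to0$. The I-splines in $p$ are continuous distribution functions, so they change by $o(1)$ uniformly.

By (1), a Bernstein polynomial on $[a,b]$ is the difference of two consecutive distribution functions formed from $d+1$ copies each of $a$ and $b$. Let $\zeta=\sum_{j=0}^djw_j\in[0,d]$.

The first and last of these distribution functions are unit steps at $a$ and $b$. Separating the knots convolves each of them exactly with the law of $\eta\zeta$. The others are continuous, so both separation and convolution change them by $o(1)$ uniformly.

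The new model is therefore uniformly within $o(1)$ of (B.7) convolved with this law in each $x_k$. The law has a density, so the boundaries of the boxes play no role. The error is at most $C\varepsilon+o(1)$ on $[0,1]\times[d\eta,1]^K$. Compose each $x_k$ with the increasing affine map of $[0,1]$ onto $[d\eta,1]$. Since $G$ is Lipschitz, the same bound then holds on the whole cube.

The number of terms is unchanged, and a grid remains a grid. For fixed terms the coefficients are bounded uniformly in $G$, so one value of $\eta$ serves all of $\mathcal G^s$. This completes the proof of Theorem 4.1. ∎

## C Proof of Theorem 4.2

**Smoothness bound.** Let $1/h$ be an integer, and place a smooth bump of height one at the center of each of the $h^{-K-1}$ grid cubes, supported in that cube and scaled from a fixed bump. The functions $c_0(p+c_0'h^s\sum\pm\text{bump})$ lie in $\mathcal G^s$ for all choices of signs, if $c_0,c_0'$ are small.

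If $N+1<h^{-K-1}$, some nonzero linear combination of evaluations at the centers annihilates $p$ and all $N$ products. Choosing the signs to match its coefficients forces an error of at least $c_0c_0'h^s$. Hence $N\ge c\,\varepsilon^{-(K+1)/s}$.

**Saturation bounds.** Take $n,u,\delta$ from either line of (A.3), and enlarge $\delta$ by a factor of at most $2$ so that $1/\delta$ is an integer. Then $u$ is a sum of at most $N$ products of nonnegative unimodal functions, and it satisfies (A.1) with $A=1$. We may assume $N\le\delta^{-n}$.

Replace each univariate factor by its averages on the intervals of the $\delta$-grid. The averages are nondecreasing before the interval containing the mode and nonincreasing after it. On that interval the average is at least the smaller of its neighbors. So the factor remains unimodal.

This replaces $u$ by its averages $\bar u$ over grid cubes, and
$$\xi^2/2-C\delta^2\le\bar u\le2\xi^2+C\delta^2.$$
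Normalize each nonzero factor to have maximum one. Since $\bar u\le C$, each product then has coefficient at most $C$.

In each factor, replace the values below $\delta^{n+2}$ by zero and round the others down to powers of $2$. The resulting function $\hat u$ satisfies
$$\hat u\le\bar u\le2^n\hat u+CN\delta^{n+2}\le2^n\hat u+C\delta^2.$$
Thus $\hat u$ satisfies (A.1) with a constant $A$.

Each rounded factor is a nonnegative combination of $O(\log(1/\delta))$ indicators of intervals, which are B-splines of degree zero. So $\hat u$ is a nonnegative combination of at most $CN\log^n(1/\delta)$ products of B-splines, and these products do not depend on $a$.

Apply Lemma A.1 to disjoint slabs, as in Appendix A.3. It gives $N\log^n(1/\delta)\ge c\,\delta^{-n}$. The two lines of (A.3) yield the exponents $(K+1)/3$ and $K/2$. Together with the smoothness bound, this proves the theorem. ∎
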